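# Gaussian Sketches in Input Sparsity Time: From Sub-gaussian to Gaussian Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereziński showed that an $N\times d$ matrix $A$ can be compressed, in time $\tilde O(\mathrm{nnz}(A)+nd^2)$ for $n\ge d$, to an $n\times d$ sketch that is close in total variation to some sub-gaussian design with approximately the right covariance. We show that the target can be the dense Gaussian sketch itself. Our algorithm returns a matrix within total variation distance $\delta$ of $GA$, where $G$ has i.i.d. standard normal entries. It runs in the same time up to logarithmic factors, including in $1/\delta$. The earlier Gaussian simulation of Kapralov, Potluru and Woodruff takes time $O(\mathrm{nnz}(A))+\tilde O(n^{3/2}d^3)$ for constant $\delta$. When $d/\delta$ is polynomial in $n$, our algorithm can be tuned to use only $O(nd)$ leverage score samples, and we prove that this is optimal even for a sub-gaussian target. The main tool is a randomly weighted average whose non-Gaussian fluctuations cancel to any prescribed order.

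## 1 Introduction

Let $A\in\mathbb R^{N\times d}$ have rank $d$, let $\Sigma=A^\top A$, and let $G$ be an $n\times N$ matrix of independent standard normal variables. Whatever $A$ is, the rows of $GA$ are independent draws from $\mathcal N(0,\Sigma)$. Estimators computed from this sketch can therefore be analyzed exactly. For instance, if $w^*$ minimizes $L(w)=\|Aw-b\|^2$ and $\hat w$ minimizes $\|G(Aw-b)\|^2$, then for $n\ge d+2$,

$$\mathbb E\,[L(\hat w)-L(w^*)]=\frac{d}{n-d-1}\,L(w^*). \tag{1}$$

Multiplying by $G$ is expensive. However, statements like (1) depend only on the distribution of the product. How quickly can that distribution be sampled?

Kapralov, Potluru and Woodruff [11] sample it to constant accuracy in total variation. Dereziński [9] obtains a much faster method by weakening the target to a design whose rows satisfy the Hanson–Wright inequality. That work closes by asking for the cost of sampling designs with other concentration properties, the strongest being concentration of all Lipschitz functions.

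We show that the weakening is unnecessary (Theorem 1). The table lists costs beyond $\tilde O(\mathrm{nnz}(A)+d^\omega)$ preprocessing, where $\omega$ is a matrix multiplication exponent.

| | Target | Distance | Time |
|---|---|---|---|
| [11] | Gaussian, covariance $\Sigma$ | constant | $\tilde O(n^{3/2}d^3)$ |
| [9] | Hanson–Wright constant $O(1)$, covariance near $\Sigma$ | $\delta$ | $O(nd^2\log(nd/\delta))$ |
| This paper | Gaussian, covariance $\Sigma$ | $\delta$ | $nd^2\,\mathrm{polylog}(nd/\delta)$ |

We also determine how many rows of $A$ must be read, and show that the sketches of [9] cannot reach a Gaussian target at this cost (Theorem 2). As an application, we recover (1) to arbitrary relative accuracy for every $n\ge d+2$ (Theorem 3).

## 2 Main result: Gaussian designs from sampled rows

Write $a_i^\top$ for the rows of $A$ and $\ell_i=a_i^\top\Sigma^{-1}a_i$ for their leverage scores. We are given a distribution $p$ on the rows and a number $\mu$ such that

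$$\ell_i\le \mu\, p_i\qquad\text{for all } i. \tag{2}$$

Necessarily $\mu\ge d$, and approximate leverage score sampling gives $\mu=O(d)$.

The *$p$-sparsified sketch* of [9], rescaled by $\sqrt n$, has $n$ independent rows distributed as

$$\frac1{\sqrt k}\sum_{i=1}^k r_i\,\frac{a_{I_i}}{\sqrt{p_{I_i}}}. \tag{3}$$

Here the indices $I_i\sim p$ and the weights $r_i$ are all independent, and the $r_i$ are identically distributed, centered, of unit variance and $O(1)$-sub-gaussian. Theorem 1 of [9] places this sketch within distance $\delta$ of a design $Z\tilde\Sigma^{1/2}$. The matrix $\tilde\Sigma$ is a $(1+\delta)$-approximation of $\Sigma$, and the rows of $Z$ are i.i.d. and isotropic with Hanson–Wright constant

$$K=O\Big(1+\sqrt{\mu\log(\mu n/\delta)/k}\,\Big).$$

This gives $K=O(1)$ from $O(\mu n\log(\mu n/\delta))$ sampled rows. Under the same hypothesis (2), we make $Z$ standard Gaussian and $\tilde\Sigma=\Sigma$.

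**Theorem 1 (Main result).** *Assume (2). For every $n\ge1$ and $\delta\in(0,1)$, there is an algorithm that accesses $A$ only through independent rows drawn from $p$ and returns $X\in\mathbb R^{n\times d}$ with*

$$d_{\rm tv}(X,\;GA)\le\delta .$$

*It can be run in either of the following ways.*

1. *It uses $\tilde O(\mu n)$ rows and expected time $\tilde O(\mu d^{\omega-1}+n\mu d)$.*
2. *Fix constants $c>0$ and $\epsilon\in(0,1/2]$, and suppose that $\mu/\delta\le n^c$. It uses $O(\mu n)$ rows and expected time $\tilde O\big(n^\epsilon(\mu d^{\omega-1}+n\mu d)\big)$.*

*Here $\tilde O$ hides only powers of $\log(\mu n/\delta)$.*

All leverage scores can be approximated within a constant factor, with probability $2/3$, in time $\tilde O(\mathrm{nnz}(A)+d^\omega)$ [6, 14]. Taking medians over $O(\log(N/\delta))$ runs reduces the failure probability to $\delta/2$. Part 1 then gives the following.

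**Corollary 1.** *A matrix within total variation distance $\delta$ of $GA$ can be sampled in expected time*

$$\big(\mathrm{nnz}(A)+d^\omega+nd^2\big)\cdot\mathrm{polylog}(Nn/\delta).$$

**Remark 1.** The stronger conclusion has two costs. The running time has more logarithmic factors than that of [9]; explicit powers are in (10). Also, the algorithm combines the sampled rows with coefficients that depend on those rows, so a regression problem must be sketched as one matrix $[A,b]$. We have not optimized the constants.

The next result shows that $O(\mu n)$ rows is optimal, even if the target need only have bounded fourth moments. It also explains why we leave the family (3).

**Theorem 2 (Lower bounds).**

*(a) Let $\mu\ge4d$, $\kappa\ge1$ and $n\ge4096\kappa$. Let $N$ be a sufficiently large multiple of $d$, and let $p$ be uniform. Consider an algorithm that reads at most $T$ rows, chosen adaptively. Suppose that for every rank-$d$ matrix $A$ satisfying (2), its output is within distance $1/10$ of a matrix with $n$ i.i.d. rows $z$ such that $\tilde\Sigma=\mathbb E zz^\top$ satisfies*

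$$(1-n^{-1/2})\Sigma\preceq\tilde\Sigma\preceq(1+n^{-1/2})\Sigma,\qquad \mathbb E(u^\top z)^4\le\kappa\,(u^\top\tilde\Sigma u)^2\quad\text{for all }u.$$

*Then $T=\Omega(\mu n/\kappa)$.*

*(b) Let $d\ge6$ and $A=I_d$, and let $p$ be uniform, which is the exact leverage score distribution. If the sketch (3) is within distance $1/2$ of $GA$, then $k=\Omega(d^{3/2}n^{1/2})$.*

Thus, in the regime of Theorem 1(2) with $\mu=O(d)$, our algorithm uses $O(d)$ samples per Gaussian row. In the worst case, the sketch (3) needs a factor $\Omega(\sqrt{nd})$ more. Theorem 2 is proved in Appendix E.

## 3 Application: Sketched least squares

By Theorem 1, any event concerning $GA$ has the same probability for $X$, up to $\delta$. This includes statements that use rotation invariance or the Wishart distribution, which do not follow from the Hanson–Wright inequality.

For least squares, assume $L(w^*)>0$. Apply Corollary 1 to $[A,b]$, call the output $[X,y]$, and put $\hat w=X^\dagger y$.

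**Theorem 3.** *(a) For every $n\ge d$, with independent chi-squared variables,*

$$d_{\rm tv}\left(\frac{L(\hat w)-L(w^*)}{L(w^*)},\ \frac{\chi^2_d}{\chi^2_{n-d+1}}\right)\le\delta .$$

*(b) Let $n\ge d+2$ and $\epsilon\in(0,1)$, and let $\beta\ge\|b\|^2/L(w^*)$ be given. In expected time $(\mathrm{nnz}([A,b])+d^\omega+nd^2)\,\mathrm{polylog}(Nn\beta/\epsilon)$, one can compute $\tilde w\in\{\hat w,0\}$ with*

$$\mathbb E\,[L(\tilde w)-L(w^*)]=(1\pm\epsilon)\,\frac d{n-d-1}\,L(w^*).$$

The corresponding result of [9] needs $n$ to exceed $d$ by a sufficiently large factor, and its relative error is $\tilde O(d^{-1/2})$. Like that result, part (b) includes a safeguard against rare, badly conditioned sketches. The proof is in Appendix D.

## 4 Key technical result: Simulating a Gaussian with unknown mean

Given independent copies of a random vector $v\in\mathbb R^D$, we want to sample $\mathcal N(\mathbb Ev,\sigma^2I)$. We must use far fewer copies than are needed to estimate $\mathbb Ev$ to Euclidean accuracy $\sigma$.

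Let $\gamma$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials orthogonal under it. For even $J\ge2$, define

$$\lambda=6\sqrt J,\qquad f(t)=1+\frac t\lambda+\frac{\mathrm{He}_J(t)}{2\,(4J)^{J/2}} .$$

Lemma 1 in Appendix B shows that $f\gamma$ is a probability density and is easy to sample. A *weight* is a variable $r=\lambda t$ with $t\sim f\gamma$.

Fix an integer $k\ge1$. Independently draw $P\sim\mathrm{Poisson}(k)$, copies $v_i$ of $v$, weights $r_i$, and $g\sim\mathcal N(0,I)$. Set

$$Q=\frac{\lambda^2}{k^2\sigma^2}\sum_{i=1}^Pv_iv_i^\top,\qquad y=\frac1k\sum_{i=1}^Pr_iv_i+\sigma\,(I-Q)^{1/2}g. \tag{4}$$

This defines $y$ on the event $\mathcal E=\{P\le2k,\ \|Q\|\le1/2\}$. Outside $\mathcal E$, the vector $y$ may be arbitrary.

**Theorem 4.** *Suppose that $\|v\|\le M$ almost surely and $\mathbb Evv^\top\preceq\nu I$. If*

$$k\ge \frac{288J\nu}{\sigma^2}\qquad\text{and}\qquad\eta:=\frac{36JM^2}{k^2\sigma^2}\le\frac14,$$

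*then*

$$d_{\rm tv}\big(y,\ \mathcal N(\mathbb Ev,\sigma^2I)\big)\le k\,\eta^{J/2}+2D\,e^{-1/(11\eta)}+e^{-k/3}.$$

With $J$ logarithmic, $k=\tilde O(1+\nu/\sigma^2+M/\sigma)$ copies suffice. The bound involves the operator norm of the second moment matrix rather than its trace, which saves a factor of $d$ in our application.

The choice of weights is explained by their characteristic function,

$$\mathbb Ee^{\mathrm isr}=e^{-\lambda^2s^2/2}\big(1+\mathrm is+\tfrac12(3\mathrm is)^J\big).$$

Subtracting $Q$ in (4) cancels the Gaussian factor. Averaging over the Poisson count turns the factors $1+\mathrm is$ into a translation by $\mathbb Ev$, leaving only the term of order $J$. This calculation is only formal, because $I-Q$ need not be positive semidefinite. The proof in Appendix B handles that with a stopping time.

**The algorithm of Theorem 1.** We first whiten the rows approximately, so that a sampled row $x$ has second moment $V$ close to $I$. Applying Theorem 4 to a truncation of $xx^\top Y$ then simulates $VY$ plus independent Gaussian noise. Such a step preserves joint Gaussianity, so we can apply a polynomial in $V$ to a Gaussian matrix by Horner's rule. We choose the polynomial so that its square and the covariance of the accumulated noise add up to $V$.

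Let $C_0,C_1$ be large absolute constants and $\Lambda=\lceil\log(C_0\mu n/\delta)\rceil$. Choose an integer block size $B\in[\Lambda,e^\Lambda]$, and set

$$m=\Big\lceil\frac\Lambda{\log B}\Big\rceil,\qquad J=40m,\qquad k=\lceil C_1J\mu B\rceil,\qquad\theta=600\mu B,\qquad s_j=\frac1{4(j+1)}.$$

Let $c_0,c_1,\dots$ be the Taylor coefficients at zero of

$$q(z)=\Big(1+\frac z2-\sum_{j=0}^{J-1}s_j^2z^{2j}\Big)^{1/2}. \tag{5}$$

1. **Whitening.** Draw $k_0=\lceil240\mu B\Lambda\rceil$ copies of $\bar a=a_I/\sqrt{p_I}$, where $I\sim p$. Factor their empirical second moment as $R^\top R$, and stop with output $0$ if it is singular. From now on, $x=R^{-\top}\bar a$ denotes a fresh whitened sample.

2. **Noisy multiplication.** For $Y\in\mathbb R^{d\times B}$, define $\mathrm{Mult}(Y)$ by running (4) in the Euclidean space $\mathbb R^{d\times B}$ with
$$\sigma=\tfrac18,\qquad v=xx^\top Y\cdot\mathbf 1\{\|Y^\top x\|^2\le\theta\}.$$
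Replace $(I-Q)^{1/2}$ by its Taylor polynomial in $Q$ of degree $10\Lambda$. If $P>2k$, return $0$ without drawing rows. Every call uses fresh randomness.

3. **One block.** Draw a standard Gaussian $W\in\mathbb R^{d\times B}$ and set $Y_J=c_JW$. For $j=J-1,\dots,0$, compute
$$Y_j=c_jW+\frac2{j+1}\,\mathrm{Mult}\big((j+1)Y_{j+1}\big)-2Y_{j+1}.$$
The block is the $B\times d$ matrix $Y_0^\top R$.

4. **Output.** Run step 3 independently $\lceil n/B\rceil$ times, stack the blocks, and keep the first $n$ rows.

Part 1 of Theorem 1 uses $B=\Lambda$, and part 2 uses $B=\max\{\Lambda,\lceil n^\epsilon\rceil\}$. The analysis is in Appendix C.

## 5 Background and related work

### 5.1 The concentration hierarchy

Dereziński [9] orders isotropic vectors by which Lipschitz functions of them concentrate: absolute values of linear forms, Euclidean seminorms, convex functions, or all of them. The Hanson–Wright inequality gives the second level. The open question in [9] concerns the cost of drawing $n$ approximate samples of $A^\top z$, where $z$ lies at a given level with constant $O(1)$.

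A standard Gaussian vector lies at the top level, so Corollary 1 gives an upper bound for all levels at once. The bottom level already implies bounded fourth moments, so Theorem 2(a) applies to all levels. Where Theorems 1(2) and 2(a) both apply, the worst-case number of rows needed is therefore $\Theta(\mu n)$ throughout the hierarchy.

### 5.2 Related work

The closest results are [9] and [11]. The sketches (3) with leverage score probabilities are the LESS embeddings of [10].

Several ingredients of our method have precedents.

- Simulating a distribution without learning its parameter goes back to Bernoulli factories [12]. The rejection kernels used in [3] convert Bernoulli variables to Gaussian ones.
- Reducing injected Gaussian noise by an estimated covariance, as in (4), is called covariance correction in stochastic gradient sampling [1, 8]. There it corrects the second moment. The weights and the Poisson count in (4) extend the cancellation to all orders below $J$.
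- Chen, Chewi, Daskalakis and Rakhlin [4] obtain high-accuracy log-concave sampling from stochastic queries. Chen, Chewi, Lu and Zhang [5] use Poissonized rejection sampling to draw Gaussians with unknown means, and propagate them through an iteration. Our step 3 follows a similar principle, although Theorem 4 uses no likelihood correction.
- Poisson-timed signed jumps acting on a Gaussian vector, and cancellation of higher Gaussian chaoses, also appear in recent work on optimization with one-point feedback [17].
- Gaussian sampling through polynomial approximation of a square root is standard [16]. The function (5) modifies it to account for noisy multiplication.

## 6 Conclusions and open questions

The dense Gaussian sketch can be simulated to high accuracy at the cost of a LESS embedding, up to logarithmic factors. In the polynomial regime of Theorem 1(2), a Gaussian design needs no more sampled rows than a sub-gaussian one, up to a constant factor.

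**Open question.** Theorem 2(a) counts rows, so it does not constrain an algorithm that has already read all of $A$. Can the term $nd^2$ in Corollary 1 be reduced to $nd^{\omega-1}$?

## A Notation and preliminaries for the proofs

Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We charge unit cost for real arithmetic, elementary functions, a uniform or normal scalar, and an index drawn from $p$. We fix any $\omega\in(2,3]$ for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Cholesky factorization and triangular inversion then have the same cost.

**Matrix Bernstein** (from [15, Theorem 6.1]). Let $M_i$ be independent $D\times D$ matrices with $0\preceq M_i\preceq\beta I$ and $\|\sum_i\mathbb EM_i\|\le\alpha$. Then

$$\Pr\Big\{\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|\ge t\Big\}\le2D\exp\Big(-\frac{t^2}{2\beta(\alpha+t/3)}\Big). \tag{6}$$

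**Total variation.** We use three standard facts. The first two follow from Pinsker's inequality, and the third from maximal coupling at each step.

- **(T1)** $d_{\rm tv}(\mathcal N(a,\sigma^2I),\mathcal N(a',\sigma^2I))\le\|a-a'\|/(2\sigma)$.
- **(T2)** In dimension $D$, if $\Gamma\succeq I/2$ and $\|\Gamma'-\Gamma\|\le\epsilon\le1/4$, then $d_{\rm tv}(\mathcal N(0,\Gamma),\mathcal N(0,\Gamma'))\le\epsilon\sqrt D$.
- **(T3)** Suppose that two Markov chains have the same initial law. The distance between their final states is at most the sum, over steps, of the expected distance between their transition kernels. All these expectations may be taken under the first chain.

**Hermite polynomials.** For $t\sim\mathcal N(0,1)$, we have $\mathbb E\,\mathrm{He}_j(t)^2=j!$. For smooth $\psi$ with bounded derivatives, $\mathbb E[\mathrm{He}_j(t)\psi(t)]=\mathbb E\psi^{(j)}(t)$.

The roots of $\mathrm{He}_J$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{J-1}$. They are therefore real, symmetric about zero, and at most $2\sqrt J$ in absolute value.

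## B Gaussian with unknown mean: Proof of Theorem 4

**Lemma 1.** *The function $f\gamma$ is a probability density, and it can be sampled in expected time $O(J)$.*

*Proof.* Orthogonality gives $\int f\gamma=1$. Put $u=t^2/(4J)$. Pairing opposite roots gives

$$h(t):=\frac{\mathrm{He}_J(t)}{(4J)^{J/2}}=\prod_{l=1}^{J/2}(u-u_l),\qquad u_l\in[0,1].$$

Hence $h\ge-1$ everywhere, and $h\ge u-1$ when $u\ge2$. Note that $|t|/\lambda=\sqrt u/3$. If $u\le2$, then $f\ge\frac12-\frac{\sqrt2}3>0$. If $u\ge2$, then $f\ge\frac{1+u}2-\frac{\sqrt u}3>0$.

Also $|h|\le\max(1,u)^{J/2}\le e^{t^2/8}$ and $|t|/\lambda\le\frac12e^{t^2/8}$, so $f\le2e^{t^2/8}$. Thus $f\gamma$ is at most three times the $\mathcal N(0,2)$ density. Rejection sampling takes three trials on average, each costing $O(J)$ by the Hermite recurrence. ∎

We now prove the theorem. By rescaling, assume $\sigma=1$. Write $\bar v=\mathbb Ev$, $u=v/k$ and $u_i=v_i/k$, so that $\lambda^2\|u\|^2\le\eta\le1/4$. Fix a measurable function $\varphi:\mathbb R^D\to[0,1]$, and for $0\preceq S\preceq\frac34I$ define

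$$\Phi(z,S)=\mathbb E\,\varphi\big(z+(I-S)^{1/2}g\big).$$

This function is smooth in $z$, with bounded derivatives of every order. We write $\partial_u$ for the derivative in $z$ along $u$.

**Step 1: a derivative bound.** Let $\|S\|\le1/2$ and $w=(I-S)^{-1/2}u$. Shifting the Gaussian gives

$$\Phi(z+su,S)=\mathbb E\Big[\varphi\big(z+(I-S)^{1/2}g\big)\,e^{s\,w^\top g-s^2\|w\|^2/2}\Big].$$

For $u\ne0$, the $J$th derivative of the exponential at $s=0$ is $\|w\|^J\,\mathrm{He}_J(w^\top g/\|w\|)$. Consequently,

$$|\partial_u^J\Phi(z,S)|\le\|w\|^J\sqrt{J!}\le(2J\|u\|^2)^{J/2}. \tag{7}$$

**Step 2: the effect of one sample.** Let $\|S\|\le1/2$, fix $u$, and put $\psi(t)=\Phi(z+t\lambda u,\,S+\lambda^2uu^\top)$. For $t\sim\mathcal N(0,1)$, the vector $t\lambda u$ restores exactly the covariance that was removed. So $\mathbb E\psi(t)=\Phi(z,S)$.

Differentiating this identity in $z$ gives $\mathbb E\psi^{(j)}(t)=\lambda^j\partial_u^j\Phi(z,S)$. Since $\lambda/\sqrt{4J}=3$, Gaussian integration by parts yields

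$$\mathbb E_r\,\Phi(z+ru,\,S+\lambda^2uu^\top)=\mathbb E[f(t)\psi(t)]=\Big(1+\partial_u+\frac{3^J}2\partial_u^J\Big)\Phi(z,S). \tag{8}$$

**Step 3: interpolation.** Let the pairs $(u_i,r_i)$ arrive at the times $t_i$ of a rate-$k$ Poisson process on $[0,1]$. Define

$$z_t=(1-t)\bar v+\sum_{t_i\le t}r_iu_i,\qquad Q_t=\lambda^2\sum_{t_i\le t}u_iu_i^\top .$$

Let $\tau$ be the first time that $\|Q_t\|>1/2$, with $\tau=1$ if there is no such time. Each jump of $Q_t$ has norm at most $1/4$, so $\|Q_\tau\|\le3/4$.

Between arrivals, $\Phi(z_t,Q_t)$ has time derivative $-\partial_{\bar v}\Phi$. Arrivals have rate $k$, and (8) gives their mean effect. The compensation formula for the Poisson process (Dynkin's formula) therefore gives

$$\mathbb E\,\Phi(z_\tau,Q_\tau)-\Phi(\bar v,0)=\mathbb E\int_0^\tau\Big(-\partial_{\bar v}\Phi+k\,\mathbb E_u\partial_u\Phi+\frac{3^Jk}2\,\mathbb E_u\partial_u^J\Phi\Big)(z_t,Q_t)\,dt .$$

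The first two terms cancel because $k\,\mathbb Eu=\bar v$. For $t<\tau$ we may apply (7), so

$$\big|\mathbb E\,\Phi(z_\tau,Q_\tau)-\Phi(\bar v,0)\big|\le\frac k2\Big(\frac{18JM^2}{k^2}\Big)^{J/2}\le k\eta^{J/2}.$$

On $\mathcal E$, monotonicity of $Q_t$ implies $\tau=1$. On that event, $\Phi(z_\tau,Q_\tau)$ is the conditional expectation of $\varphi(y)$ given the process. Outside $\mathcal E$, both quantities lie in $[0,1]$. Hence

$$\big|\mathbb E\varphi(y)-\mathbb E\varphi(\bar v+g)\big|\le k\eta^{J/2}+\Pr(\mathcal E^c).$$

**Step 4: the exceptional event.** The Poisson tail bound gives $\Pr\{P>2k\}\le(e/4)^k\le e^{-k/3}$. If $P\le2k$, then $Q\preceq\sum_{i=1}^{2k}\lambda^2u_iu_i^\top$. The expectation of this sum has norm at most $72J\nu/k\le1/4$.

By (6) with $\alpha=t=1/4$ and $\beta=\eta$, the norm of the sum exceeds $1/2$ with probability at most $2De^{-3/(32\eta)}\le2De^{-1/(11\eta)}$. Taking the supremum over $\varphi$ completes the proof. ∎

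## C Gaussian designs: Proof of Theorem 1

Put $\zeta=e^{-\Lambda}$. Each of $d,\mu,n,B,\Lambda$ is at most $1/\zeta$. We also have $B\ge\Lambda\ge4$, $J\le40\Lambda$ and $B^{-J/2}\le\zeta^{20}$. The constants in the error bounds below do not depend on $C_0$.

### C.1 Whitening

By (2), $\|\Sigma^{-1/2}\bar a\|^2\le\mu$ and $\mathbb E\bar a\bar a^\top=\Sigma$. Apply (6) with $\alpha=1$, $\beta=\mu/k_0$ and $t=1/(4\sqrt B)$. Except with probability $2d\,e^{-k_0/(40\mu B)}\le2\zeta^5$,

$$(1-t)\Sigma\preceq R^\top R\preceq(1+t)\Sigma .$$

Condition on such an $R$, and put

$$V=\mathbb Exx^\top=R^{-\top}\Sigma R^{-1},\qquad F=2(V-I).$$

The eigenvalues of $V$ lie in $[(1+t)^{-1},(1-t)^{-1}]$, and $(R^\top R)^{-1}\preceq2\Sigma^{-1}$. Therefore

$$\|x\|^2\le2\mu,\qquad\tfrac12I\preceq V\preceq2I,\qquad\|F\|\le B^{-1/2}\le\tfrac12 . \tag{9}$$

### C.2 Noisy multiplication

For fixed $Y$, let $e(Y)$ be the distance between $\mathrm{Mult}(Y)$ and $VY+W'/8$, where $W'$ is a standard Gaussian $d\times B$ matrix.

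**Lemma 2.** *If the columns of $Y$ are i.i.d. $\mathcal N(0,\Gamma)$ with $\Gamma\preceq5I$, then $\mathbb E\,e(Y)=O(\zeta^5)$.*

*Proof.* There are three sources of error. The first two are bounded uniformly in $Y$.

*Simulation.* By (9), $\|v\|_F^2\le2\mu\theta$. For every $U\in\mathbb R^{d\times B}$,

$$\mathbb E_x\langle v,U\rangle^2=\mathbb E_x\big[\langle Y^\top x,U^\top x\rangle^2\,\mathbf 1\{\|Y^\top x\|^2\le\theta\}\big]\le\theta\,\mathbb E_x\|U^\top x\|^2\le2\theta\|U\|_F^2.$$

Take $D=dB$, $M^2=1200\mu^2B$ and $\nu=1200\mu B$ in Theorem 4. For large $C_1$, its hypotheses hold and $\eta\le1/(100B)$. Since $k=O(\zeta^{-3})$, the distance of (4) from the law of $\mathbb E_xv+W'/8$ is at most

$$kB^{-J/2}+2dB\,e^{-9B}+e^{-k/3}=O(\zeta^5).$$

Here we define $y$ outside $\mathcal E$ to be the output of $\mathrm{Mult}$.

*Square root.* The Taylor coefficients of $\sqrt{1-z}$ are at most one in absolute value. On $\mathcal E$, the polynomial used by $\mathrm{Mult}$ is thus within $2^{-10\Lambda}$ of $(I-Q)^{1/2}$. Condition on $P$ and all $(v_i,r_i)$, and apply (T2). The replacement changes the law by $O(\sqrt{dB}\,2^{-10\Lambda})=O(\zeta^5)$.

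*Truncation.* For fixed $x$, the variable $\|Y^\top x\|^2$ is distributed as $(x^\top\Gamma x)\chi_B^2$, and $x^\top\Gamma x\le10\mu$. Moreover,

$$\Pr\{\chi_B^2>60B\}\le2^{B/2}e^{-15B}\le e^{-14B}.$$

By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\mathbb E_Y\|VY-\mathbb E_xv\|_F\le\sqrt{2\mu}\;\mathbb E\big[\|Y^\top x\|\,\mathbf 1\{\|Y^\top x\|^2>\theta\}\big]\le\sqrt{2\mu}\sqrt{10\mu B}\,e^{-7B}=O(\zeta^5).$$

Now apply (T1) and add the three errors. ∎

### C.3 The recursion

**Lemma 3.** *The function $q$ in (5) is analytic near the closed unit disk, and $|q|\le2$ on that disk. Its coefficients are real, with $|c_0|\le1$ and $|c_j|\le1/j$ for $j\ge1$.*

*Proof.* Write $q^2=1+\psi$. On the closed disk, $|\psi|\le\frac12+\frac{\pi^2}{96}<\frac34$. The principal square root is therefore analytic nearby and real on $[-1,1]$, and it satisfies $\frac12\le|q|\le2$ on the disk. Thus $|q'|=|\psi'|/(2|q|)\le|\psi'|$. Parseval's identity on the unit circle gives

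$$\sum_{j\ge1}j^2c_j^2\le\frac14+\sum_{j\ge1}(2j)^2s_j^4\le\frac14+\frac{\pi^2}{384}<1.$$

Finally, $c_0=\sqrt{15/16}$. ∎

Consider the *ideal chain*, in which each call $\mathrm{Mult}(Y)$ returns $VY+W'/8$ with a fresh $W'$. Step 3 becomes

$$Y_j=c_jW+FY_{j+1}+s_jW_j,$$

where $W,W_0,\dots,W_{J-1}$ are independent standard Gaussian matrices. Unrolling shows that the columns of $Y_j$ are i.i.d. $\mathcal N(0,\Gamma_j)$, with

$$\Gamma_j=\Big(\sum_{l=j}^Jc_lF^{l-j}\Big)^2+\sum_{l=j}^{J-1}s_l^2F^{2(l-j)} .$$

For $j\ge1$, Lemma 3 and (9) give

$$\|\Gamma_j\|\le\frac4{j^2}+\frac43\cdot\frac1{16j^2}\le\frac5{j^2}.$$

So in the ideal chain, every argument $jY_j$ passed to $\mathrm{Mult}$ satisfies the hypothesis of Lemma 2. Apply (T3) to the states $(W,Y_j)$, taking expectations under the ideal chain. The actual and ideal versions of $Y_0$ are then within distance $O(J\zeta^5)$.

It remains to identify $\Gamma_0$. Let $q_J(z)=\sum_{l\le J}c_lz^l$. By (5),

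$$V=I+\frac F2=q(F)^2+\sum_{l<J}s_l^2F^{2l},\qquad\text{while}\qquad\Gamma_0=q_J(F)^2+\sum_{l<J}s_l^2F^{2l}.$$

Both $q(F)$ and $q_J(F)$ have norm at most $2$. Their difference has norm at most $\sum_{l>J}\|F\|^l\le B^{-J/2}$. Hence $\|\Gamma_0-V\|\le4\zeta^{20}$.

By (T2) in dimension $dB$, the ideal $Y_0$ is within $O(\zeta^{19})$ of a matrix with i.i.d. $\mathcal N(0,V)$ columns. Multiplying such a column by $R^\top$ gives covariance $R^\top VR=\Sigma$ exactly.

Given $R$, the blocks are independent, and there are at most $n$ of them. Their target law does not depend on $R$. Averaging over $R$, we conclude that

$$d_{\rm tv}(X,GA)\le2\zeta^5+n\cdot O(J\zeta^5)=O(\zeta^3).$$

Since $\zeta\le\delta/C_0$, this is at most $\delta$ when $C_0$ is large.

### C.4 Cost

Whitening uses $k_0$ rows and $O(k_0d^{\omega-1})$ time. The coefficients $c_0,\dots,c_J$ take $O(J^2)$ time, by comparing coefficients in $q^2=1+\psi$.

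In one call to $\mathrm{Mult}$, let $\bar A$ hold the $P\le2k$ sampled rows $\bar a_i^\top$. We never form $\bar AR^{-1}$. Applying its two factors in turn, we can multiply it or its transpose by a matrix with $B$ columns in time $O(kdB+d^2B)=O(kdB)$.

One such product gives all the vectors $w_i=Y^\top x_i\,\mathbf 1\{\|Y^\top x_i\|^2\le\theta\}$, and $v_i=x_iw_i^\top$. A second gives $\sum_ir_iv_i$. The operator $Q$ acts by

$$Q(U)=\frac{\lambda^2}{k^2\sigma^2}\sum_i(x_i^\top Uw_i)\,x_iw_i^\top,$$

which needs two such products. A call therefore takes expected time $O(kdB\Lambda)$, including the $O(kJ)$ time for drawing the weights.

There are $J\lceil n/B\rceil$ calls. In total,

$$\text{rows}=O\big(\mu B\Lambda+\mu(n+B)m^2\big),\qquad\text{time}=O\big(\mu d^{\omega-1}B\Lambda+(n+B)\,\mu d\,B\Lambda m^2\big). \tag{10}$$

Taking $B=\Lambda$ and using $m\le\Lambda$ proves part 1. In part 2, $\Lambda=O(\log 2n)$. The choice $B=\max\{\Lambda,\lceil n^\epsilon\rceil\}$ then gives $m=O(1)$ and $B\Lambda=O(n)$, which proves the stated bounds. ∎

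**Remark 2.** Suppose that $\mu=O(d)$, $d\le n\le d^{O(1)}$ and $\delta\ge d^{-O(1)}$. Take $B=\max\{\Lambda,\lceil d^{0.1}\rceil\}$ and $\omega=\log_27$. Each product above splits into $O(B)$ products of a $d\times d$ matrix with a $d\times B$ matrix, and each of those costs $d^{2+o(1)}$ by [7]. This gives $O(nd)$ rows and $nd^{2+o(1)}$ time simultaneously.

## D Sketched least squares: Proof of Theorem 3

Put $\Delta(w)=L(w)/L(w^*)-1$ and $\xi=\chi_d^2/\chi^2_{n-d+1}$.

**(a)** By Corollary 1, it suffices to recall the classical calculation for the sketch $G[A,b]$. Let the columns of $U$ be an orthonormal basis of the range of $A$. The residual $b-Aw^*$ is orthogonal to this range. Hence $Z=GU$ and $g=G(b-Aw^*)/\sqrt{L(w^*)}$ are independent and standard Gaussian, and $\Delta(\hat w)=\|Z^\dagger g\|^2$.

This has the law of $h^\top(Z^\top Z)^{-1}h$, where $h\sim\mathcal N(0,I_d)$ is independent of $Z$. The ratio $\|h\|^2/h^\top(Z^\top Z)^{-1}h$ is $\chi^2_{n-d+1}$ and is independent of $h$ [13, Theorem 3.2.12]. Thus $\Delta(\hat w)$ has the law of $\xi$.

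**(b)** Let $T=Cd(n/\epsilon)^4$ for a large constant $C$, and take $\delta=\epsilon/(2nT\beta)$. Return $\tilde w=\hat w$ if $L(\hat w)\le T\|b\|^2$, and $\tilde w=0$ otherwise.

Then $\Delta(\tilde w)=\psi(\Delta(\hat w))$ for a function $\psi$ satisfying $0\le\psi(t)\le\min(t,T\beta)$, with $\psi(t)=t$ for $t\le T-1$. Part (a) gives

$$|\mathbb E\Delta(\tilde w)-\mathbb E\xi|\le\delta T\beta+\mathbb E[\xi\,\mathbf 1\{\xi>T-1\}]\le\frac\epsilon{2n}+\frac{\mathbb E\xi^{5/4}}{(T-1)^{1/4}}.$$

Since $n-d+1\ge3$ and $\mathbb E(\chi_3^2)^{-5/4}<\infty$, we have $\mathbb E\xi^{5/4}=O(d^{5/4})$. For large $C$, the right side is at most $\epsilon d/n$. This is at most $\epsilon\,\mathbb E\xi$, because $\mathbb E\xi=d/(n-d-1)$. ∎

## E Lower bounds: Proof of Theorem 2

**(a)** We use Assouad's method. Put

$$\rho=2d/\mu\le\tfrac12,\qquad\epsilon=16\sqrt{\kappa/n}\le\tfrac14,\qquad h=\rho N/d.$$

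For $s\in\{\pm1\}^d$, generate $A$ in $d$ groups of $N/d$ rows. Independently, each row of group $j$ equals $e_j^\top$ with probability $\rho(1+\epsilon s_j)$ and is zero otherwise.

*The output reveals each sign.* For large $N$, with probability at least $19/20$,

$$|\Sigma_{jj}/h-(1+\epsilon s_j)|\le\epsilon/4\qquad\text{for all }j.$$

On this event, $A$ has rank $d$ and $\ell_i\le2/h=\mu/N$, so the algorithm's guarantee applies. Since $n^{-1/2}\le\epsilon/16$, the ratio $\tilde\Sigma_{jj}/h$ is within $\epsilon/2$ of $1+\epsilon s_j$. In particular, it is at most $11/8$.

From the output $X$, define $\hat s_j$ as the sign of $\frac1{nh}\sum_{t}X_{tj}^2-1$. Under the target design, Chebyshev's inequality bounds its error probability by

$$\frac{\kappa(11/8)^2}{n(\epsilon/2)^2}<\frac1{20}.$$

For the actual output, it follows that for every $s$ and $j$,

$$\Pr_s\{\hat s_j\ne s_j\}\le\tfrac1{20}+\tfrac1{10}+\tfrac1{20}=\tfrac15 .$$

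*Each sign costs many queries.* Let $\mathsf P_s$ be the law of the algorithm's transcript, including its own randomness. Let $s'$ differ from $s$ only in coordinate $j$. The error bound implies $d_{\rm tv}(\mathsf P_s,\mathsf P_{s'})\ge3/5$. Pinsker's inequality then gives $\mathrm{KL}(\mathsf P_s\|\mathsf P_{s'})\ge18/25$.

We may assume that no row is read twice. Let $T_j$ count the rows read from group $j$. The divergence between Bernoulli laws with means $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$. By the chain rule,

$$\mathrm{KL}(\mathsf P_s\|\mathsf P_{s'})\le\frac{4\rho^2\epsilon^2}{(3\rho/4)(3/8)}\,\mathbb E_sT_j\le15\rho\epsilon^2\,\mathbb E_sT_j .$$

Summing over $j$ with $s$ fixed gives $T=\Omega(d/(\rho\epsilon^2))=\Omega(\mu n/\kappa)$.

**(b)** If $k<d$, every row of the sketch has a zero coordinate, and the distance is one. So assume $k\ge d$. A row is $z=\sum_{i=1}^k\xi_i$, where $\xi_i=\sqrt{d/k}\,r_ie_{I_i}$. Consider the statistic

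$$H(z)=\sum_{j=1}^d\mathrm{He}_4(z_j),\qquad \mathrm{He}_4(t)=t^4-6t^2+3.$$

We have $\mathbb Ez_j^2=1$ and $\mathbb Ez_j^4=(d/k)\,\mathbb Er_1^4+3-3/k$. Hence

$$\mathbb EH(z)\ge\frac{d(d-3)}k\ge\frac{d^2}{2k}.$$

To bound the variance, let $t=\sqrt{d/k}\,r_i$ and let $w$ be coordinate $I_i$ of $z-\xi_i$. These two variables are independent. Given $I_i$, the variable $w$ is a sum of independent centered terms. Their variances sum to at most one, and their sixth moments sum to $O((d/k)^2)=O(1)$. Rosenthal's inequality [2] gives $\mathbb Ew^6=O(1)$. Moreover,

$$|H(z)-H(z-\xi_i)|=|\mathrm{He}_4(w+t)-\mathrm{He}_4(w)|=O\big(|t|(1+|w|^3+|t|^3)\big),$$

so this difference has second moment $O(d/k)$. The Efron–Stein inequality [2] gives $\mathrm{Var}\,H(z)=O(d)$.

Now sum $H$ over the $n$ rows. For the sketch, the sum has mean at least $nd^2/(2k)$ and variance $O(nd)$. For $GA$, it has mean zero and variance $24nd$. Thresholding at $nd^2/(4k)$ and applying Chebyshev's inequality shows that the distance is at least $1-O(k^2/(nd^3))$. A distance of at most $1/2$ therefore forces $k=\Omega(d^{3/2}n^{1/2})$. ∎
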